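# NODE COSTS IN THE ROOTED 2-EDGE CONNECTED SUBGRAPH PROBLEM: TRANSFER TO THE EDGES, INTEGRALITY AND FACETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a 2-edge connected graph, possibly with parallel edges, with a root $r$ and real weights on its nodes and edges. We look for a minimum weight 2-edge connected subgraph containing $r$, and ask at which nodes a cost (a positive weight) can always be divided among the incident edges without changing the optimal value. We characterize these nodes by a condition testable in polynomial time, and also by five forbidden configurations. We deduce that the cut relaxation of Baïou and Correa, with the root variable fixed at 1, is exact for all weights whose node costs lie in a given set $U$ if and only if $G$ is series-parallel and every node of $U$ is of this kind. In particular, we determine when the relaxation is integral. We then construct series-parallel graphs with a facet that has a single positive node coefficient and edge coefficients $1,2,\dots,n$, and series-parallel graphs on $2k+2$ nodes with a facet that has coefficients $1$ and $2^k$. Hence the inequalities of Baïou and Correa do not describe the polytope of every series-parallel graph, which answers their question. On series-parallel graphs with at most $m$ edges, the largest integer coefficient needed is $2^{\Theta(m)}$ in the worst case.

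*Key words and phrases.* Polyhedral combinatorics, node weights, edge connectivity, series-parallel graphs.

## 1. Introduction

Let $G=(V,E)$ be a 2-edge connected graph with at least two nodes and a *root* $r$. There are no loops, but parallel edges are allowed, and two parallel edges form a cycle. A *solution* is a 2-edge connected subgraph containing $r$; the root alone counts as one. Given real weights $c_e$ on the edges and $w_v$ on the nodes, with $w_r=0$, we write $\mathrm{opt}(c,w)$ for the minimum weight of a solution. A positive node weight is called a *cost*.

Baïou and Correa [2] introduced this problem together with a linear relaxation in edge and node variables. They observed that when $G$ is *series-parallel*, that is, contains no subdivision of $K_4$, the relaxation has an integral projection onto the edge variables but need not be integral itself. They added two families of inequalities and asked whether these complete the description for series-parallel graphs.

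Their observation suggests a more basic question: *which node costs really go beyond edge weights?* Let $\delta(u)$ be the set of edges at a node $u\ne r$. A cost $w_u>0$ *can be transferred* if there are numbers $\mu_e\ge0$, $e\in\delta(u)$, with sum $w_u$, such that the optimal value does not change when $w_u$ is replaced by $0$ and each $c_e$ by $c_e+\mu_e$. The numbers $\mu_e$ may depend on all the weights. The node $u$ is *transferable* if this is possible for all weights with $w_u>0$. A node of degree two is clearly transferable. To our knowledge, neither the transferable nodes nor the graphs with an integral relaxation have been characterized before.

The closest earlier results use edge variables only. On series-parallel graphs, cut inequalities and bounds suffice in the spanning case, by Mahjoub [11], and in the Steiner case, by Baïou and Mahjoub [3]. Integrality of cut relaxations for spanning problems was studied by Fonlupt and Naddef [9] for tours and by Fonlupt and Mahjoub [8] for 2-edge connected subgraphs. Bruckamp, Chimani and Juhnke [5] give facets for the unrooted problem. For node-weighted network design, Chekuri, Ene and Vakilian [6] use a relaxation based on multiroute flows to obtain approximation algorithms.

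For Steiner trees (Goemans [10]) and Steiner tours [4], node variables lead to simple complete descriptions on series-parallel graphs, and Goemans finds intricate facets by projecting them out. We shall see that for 2-edge connectivity the intricate facets appear when the node variables are kept.

We use the following notation. For $W\subset V$, $\delta(W)$ is the set of edges with exactly one end in $W$, and $x(F)=\sum_{e\in F}x_e$. Let $Q(G)\subset\mathbb R^{E}\times\mathbb R^V$ be the convex hull of the incidence vectors $(x,y)$ of the solutions. The relaxation $P(G)$ of [2] is defined by

$$x(\delta(W))\ge 2y_v\qquad (W\subset V,\ r\in W,\ v\notin W),\tag{1}$$

$$0\le x_e\le y_v\le 1\qquad (v\in V,\ e\in\delta(v)).\tag{2}$$

Let $R(G)$ be its face $y_r=1$. The integer points of $R(G)$ are the solutions. The polytope studied in [2] also contains the zero vector, and is the pyramid over $Q(G)$ with apex $0$.

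Here is a small example. Join $r$ to $b$ by one edge, and join $u$ to each of $r$ and $b$ by two edges. Give $u$ weight $1$, $b$ weight $-1$, and all edges weight $0$. Every solution containing $b$ contains $u$, so the optimal value is $0$. However the cost of $u$ is divided, deleting an edge that receives a positive share leaves a solution of negative weight. So $u$ is not transferable. Correspondingly, $R(G)$ contains the point of weight $-\frac12$ with $x_{rb}=y_r=y_b=1$ and all other coordinates $\frac12$.

Section 2 characterizes the transferable nodes of every 2-edge connected graph. Section 3 combines this with the theorem of [3] to determine which nodes may carry costs if $R(G)$ is to be exact, and when $R(G)$ and $P(G)$ are integral. Section 4 constructs facets with large coefficients on series-parallel graphs and gives an exponential upper bound. Section 5 contains concluding remarks.

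## 2. Transferable nodes

Fix a node $u\ne r$. Let $D$ be the component of $G-u$ containing $r$, and let $F$ be the set of edges between $u$ and $D$. The other components of $G-u$ are called *outer*; each sends at least two edges to $u$. A *partner* of $u$ is a node $a$ of $D$ such that every component of $D-a$ sends at most one edge to $u$. We say that

- $u$ is a *series node* if some edge of $\delta(u)$ belongs to a cut with two edges that separates $u$ from $r$;
- $u$ is a *parallel node* if it has a partner and every outer component sends exactly two edges to $u$.

Both conditions can be tested in polynomial time, by deleting pairs of edges or pairs of nodes.

### 2.1. Series and parallel nodes

The first proof cuts solutions into pieces and recombines them, in the manner of Chvátal's composition of polytopes [7].

**Lemma 1.** *Let $u$ be a series node or a parallel node, and let $(x,y)\in Q(G)$. Replacing $y_u$ by $t=\max\{x_e:e\in\delta(u)\}$ gives a point of $Q(G)$.*

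*Proof.* If $u$ is a series node and $e$ is the edge in the definition, then a solution contains $u$ exactly when it contains $e$. So $y_u=t$ already.

Let $u$ be a parallel node with partner $a$. Divide $G$ into *parts* of three kinds: a component of $D-a$ with all its incident edges; an edge $au$; an outer component with all its incident edges. Every edge, and every node other than $a$ and $u$, lies in exactly one part. A part of the first two kinds has at most one edge at $u$, and this edge is in $F$.

A solution containing $u$ also contains $a$. Indeed, it has two edge-disjoint paths from $r$ to $u$. These stay in $D$ until their last edges, which lie in different parts, so one of the paths meets $a$.

Let $H$ be a subgraph containing $r$ and $a$. Its *trace* on a part consists of the nodes and edges of $H$ in that part, together with one node standing for both $a$ and $u$. An edge $au$ becomes a loop. We claim that $H$ is a solution if and only if

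(i) every trace is 2-edge connected, and

(ii) if $u\in H$, then $H$ contains at least two edges of $F$.

Condition (i) says that $H$ is 2-edge connected after $a$ and $u$ are identified, which settles the case $u\notin H$. Let $u\in H$. Both conditions are necessary, since $F$ is a cut separating $a$ from $u$. Conversely, (i) takes care of the cuts that do not separate $a$ from $u$. By (i), each edge of $F$ in $H$ lies on a cycle of its trace. This cycle is an $a$–$u$ path in $H$, because the part has no other edge at $u$. So (ii) gives two edge-disjoint $a$–$u$ paths, and the claim follows.

Write $(x,y)$ as the expected incidence vector of a random solution $H$. If $t=0$ then $y_u=0$, so assume $t>0$. Call a part *active* if the solution uses an edge of that part at $u$. An active part of the third kind uses both of its edges at $u$.

We have $t\le y_u\le y_a$ and $x(F)\ge2y_u\ge2t$. Hence $(x_e/t)_{e\in F}$ lies in the integral polytope $\{z\in[0,1]^F:z(F)\ge2\}$. So there is a random set $F'\subseteq F$ with $|F'|\ge2$ and $\Pr(e\in F')=x_e/t$ for all $e\in F$. Construct a random subgraph $H'$ as follows.

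- With probability $1-y_a$, draw $H'$ from the distribution of $H$ conditioned on $a\notin H$.
- With probability $y_a-t$, include $a$ but not $u$, and declare every part inactive.
- With probability $t$, include $a$ and $u$, and declare active the parts meeting $F'$. Declare each part of the third kind active with probability $x_e/t$, where $e$ is one of its edges at $u$. All remaining parts are inactive.

In the last two cases, draw the trace on each part independently from its distribution under $H$, conditioned on $a\in H$ and on the declared status of that part.

For each part and each status, the event that $a$ is present and the part has this status is equally likely for $H'$ and for $H$. Thus we never condition on a null event. It also follows that every edge, and every node other than $u$, keeps its probability; in particular $r\in H'$. By the claim, $H'$ is a solution, and $\Pr(u\in H')=t$. □

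### 2.2. The obstructions

The *obstructions* are the following five graphs, each with a root $r$ and a distinguished node $u$.

| | Graph | Root |
|---|---|---|
| $O_1$ | one edge $ab$, two edges $au$, two edges $ub$ | $r=a$ |
| $O_2$ | $O_1$ with $ab$ subdivided once | the new node |
| $O_3$ | three edges $au$, three edges $ub$ | $r=a$ |
| $O_4$ | the complete graph on $u,a,b,d$ | $r=a$ |
| $O_5$ | $O_4$ with $ab$ subdivided once | the new node |

Let $C$ be a 2-edge connected subgraph of $G-u$ containing $r$, possibly $r$ alone. Contract $C$ to a single node, which becomes the root, and delete loops. If for some $C$ the resulting graph contains a subdivision of an obstruction, with the root and $u$ in their prescribed positions, we say that $G$ *has an obstruction at $u$*.

**Lemma 2.** *If $G$ has an obstruction at $u$, then there are weights in which $u$ is the only node with a cost, and for which each edge of $\delta(u)$ is avoided by some optimal solution containing $u$.*

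*Proof.* We first treat the obstructions themselves. Weights not mentioned are zero.

In $O_1,O_2,O_3$, put $w_u=1$ and $w_b=-1$. A solution containing $b$ contains $u$, so the optimal value is $0$. Deleting any one edge at $u$ leaves a solution of weight $0$.

In $O_4$ and $O_5$, put $w_u=c_{ad}=c_{bd}=1$ and $w_b=w_d=-1$. A solution containing $d$ contains $ad$ or $bd$, so every solution containing $u$ has nonnegative weight. The solutions avoiding $u$ are the root and the cycle $abda$, both of weight $0$. The cycles $abua$, $abdua$ and $abuda$ contain the root and have weight $0$. They avoid $ud$, $ub$ and $ua$, respectively.

Now suppose that contracting $C$ gives a graph containing a subdivision of an obstruction $O$. The nodes corresponding to those of $O$ keep their weights, and all other nodes get weight $0$. Put the weight of each edge of $O$ on one edge of its path, and $0$ on the rest of the path. Edges with both ends in $C$ get weight $0$, and all remaining edges get weight $2$.

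The negative weights total at least $-2$, so a solution using an edge of weight $2$ has nonnegative weight. Any other solution gives, after contraction, a solution of $O$ with the same weight. Hence the optimal value is $0$. Conversely, each solution of $O$, subdivided and with $C$ added, is a solution of $G$ with the same weight. The solutions listed above therefore give the required optimal solutions. □

We shall use the following fact several times. If three edges leave a connected subgraph $T$, then some node of $T$ is the origin of three paths that run inside $T$, share no other node of $T$, and end with these three edges. (Take the median of their ends in a spanning tree of $T$.) We call this a *tripod* in $T$.

**Lemma 3.** *If $u$ is neither a series node nor a parallel node, then $G$ has an obstruction at $u$.*

*Proof.* Let $G_0=G$. As long as the root lies on a cycle $Z_j$ of $G_j-u$, contract $Z_j$ to the root and delete loops, obtaining $G_{j+1}$. Let $G_m$ be the last graph, and let $D_j$ be the component of $G_j-u$ containing the root. Each $G_j$ is 2-edge connected and arises from $G$ by contracting a 2-edge connected subgraph of $G-u$ containing $r$. So it suffices to find a subdivided obstruction in some $G_j$. The set $F$ and the outer components are the same in all these graphs.

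In $G_m$, each component of $D_m-r$ is joined to $r$ by exactly one edge. A *branch* is such a component with its incident edges, or an edge $ru$. There are at least two branches. Each has an edge at $u$, since $G_m$ has no bridge, and so contains an $r$–$u$ path. Call a branch *heavy* if it has at least two edges at $u$. A heavy branch contains a tripod with one path to $r$ and two paths to $u$.

Suppose there are exactly two branches. If one is not heavy, its edge at $u$ and the edge of the other branch at $r$ form a cut separating $u$ from $r$. This is also a cut of $G$, so $u$ would be a series node. Hence both are heavy, and their tripods form a subdivision of $O_2$.

Suppose there are at least three branches. If one is heavy, its tripod and two further $r$–$u$ paths give $O_1$. If an outer component sends at least three edges to $u$, a tripod in it and three $r$–$u$ paths give $O_3$. Assume neither occurs. Then $|F|\ge3$ and the root is a partner of $u$ in $G_m$. On the other hand, $u$ has no partner in $G_0$, since it is not a parallel node.

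Choose $j$ such that $u$ has a partner in $G_{j+1}$ but not in $G_j$, and put $Z=Z_j$. A partner in $G_{j+1}$ other than the root would also be a partner in $G_j$. So the root is a partner in $G_{j+1}$, which means that each component of $D_j-V(Z)$ sends at most one edge to $u$.

We now work in $G_j$. For $e\in F$ define a nonempty set $S_e\subseteq V(Z)$ as follows. If $e$ has an end on $Z$, then $S_e$ consists of that end. Otherwise $S_e$ is the set of nodes of $Z$ adjacent to the component of $D_j-V(Z)$ in which $e$ ends. For any choice of nodes $s_e\in S_e$ there are paths from $u$ to $s_e$, starting with $e$, that are internally disjoint from each other and from $Z$. We call them *spokes*. Since no node of $Z$ is a partner,

$$\text{for each } a\in V(Z),\text{ at least two edges } e\in F\text{ have } S_e\ne\{a\}.\tag{3}$$

If three of the sets $S_e$ have distinct representatives, then $Z$ and three spokes give $O_4$ or $O_5$, because the root lies on $Z$.

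Otherwise, by König's theorem, the bipartite graph of the pairs $(e,s)$ with $s\in S_e$ has a vertex cover of size at most two. This cover is not contained in $F$, as $|F|\ge3$. By (3), it must consist of two nodes $a,b$ of $Z$. Thus all $S_e$ are contained in $\{a,b\}$, and by (3) each of $a,b$ belongs to at least two of them. Let $Z'$ be an $a$–$b$ arc of $Z$ containing the root.

If $|F|\ge4$, Hall's theorem gives two spokes ending at $a$ and two others ending at $b$. With $Z'$ they form a subdivision of $O_1$ or $O_2$.

If $|F|=3$, we can write $F=\{e,f,g\}$ with $S_e=\{a,b\}$, $a\in S_f$ and $b\in S_g$. The component in which $e$ ends contains a tripod with paths to $a$, $b$ and $u$. This tripod, the arc $Z'$, and the spokes through $f$ and $g$ form a subdivision of $O_4$ or $O_5$. □

### 2.3. The characterization

**Theorem 4.** *Let $G$ be 2-edge connected and let $u\ne r$. The following are equivalent.*

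(a) *$u$ is a series node or a parallel node.*

(b) *Replacing $y_u$ by $\max\{x_e:e\in\delta(u)\}$ maps $Q(G)$ into itself.*

(c) *$u$ is transferable.*

(d) *The cost of $u$ can be transferred whenever $u$ is the only node with a cost.*

(e) *$G$ has no obstruction at $u$.*

*Proof.* Lemma 1 gives (a)⇒(b), Lemma 3 gives (e)⇒(a), and (c)⇒(d) is immediate.

(b)⇒(c). Let $w_u>0$ and put $f(x,y)=\sum_ec_ex_e+\sum_{v\ne u}w_vy_v$. Let $\Delta$ be the simplex of nonnegative vectors $\mu$ on $\delta(u)$ with sum $w_u$. By (b), (2) and the minimax theorem,

$$\mathrm{opt}(c,w)=\min_{Q(G)}\Big(f+w_u\max_{e\in\delta(u)}x_e\Big)=\max_{\mu\in\Delta}\ \min_{Q(G)}\Big(f+\sum_{e\in\delta(u)}\mu_ex_e\Big).$$

A maximizing $\mu$ transfers the cost.

(d)⇒(e). Suppose there is an obstruction at $u$, and take the weights of Lemma 2. Any $\mu\in\Delta$ has $\mu_e>0$ for some $e$. An optimal solution that contains $u$ and avoids $e$ becomes cheaper by at least $\mu_e$. So the cost cannot be transferred. □

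Condition (b) says that the inequalities $x_e\le y_u$ are the only lower bounds on $y_u$ that $Q(G)$ needs. By (e), every non-root node of degree at most three in a series-parallel graph is transferable. By (a), no node of a simple 3-connected graph is.

## 3. The linear relaxation

We say that $R(G)$ is *exact* for given weights if their minimum over $R(G)$ equals $\mathrm{opt}(c,w)$. We use the following case of the theorem of Baïou and Mahjoub, in the form recalled in [2, Section 1].

**Theorem 5** ([3]). *If $G$ is series-parallel, the convex hull of the edge incidence vectors of the solutions is given by $0\le x\le1$ and*

$$x(\delta(W))\ge2x_e\quad\text{for all } W\ni r\text{ and all edges } e\text{ having an end outside } W.\tag{4}$$

The next lemma adapts the familiar half-integral point on $K_4$ to an arbitrary root.

**Lemma 6.** *If $G$ is not series-parallel, then $R(G)$ is not exact for some weights with $w=0$.*

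*Proof.* Let $B$ be a block containing a subdivision $K_0$ of $K_4$, and let $s$ be the node of $B$ nearest to $r$. Let $C$ be the union of the blocks on the way from $r$ to $s$, or $r$ alone if $s=r$. Then $C$ is 2-edge connected and meets $B$ only in $s$.

The block $B$ contains a subdivision $K$ of $K_4$ through $s$. Indeed, if $s\notin K_0$, there is a path in $B$ through $s$ that meets $K_0$ exactly in its two ends. If these ends lie on one subdivided edge, substitute the path for the segment between them. Otherwise, adding the path to $K_0$ gives a subdivision of the wheel with four spokes, of the triangular prism, or of $K_{3,3}$. In each of these graphs every edge lies in a subdivision of $K_4$.

Choose a branch node of $K$ such that $s$ lies on one of the three subdivided edges at that node. Call these three paths the *legs*, and the other three the *rim paths*. Let $S$ be the union of $C$ and the legs. Give value $1$ to the nodes and edges of $S$, value $\frac12$ to the other nodes and edges of $K$, and value $0$ to everything else.

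This point lies in $R(G)$. Since $K\cup C$ is 2-edge connected, (1) holds when $y_v=\frac12$. A cut separating $r$ from another node of $S$ contains an edge of $S$. If it contains only one, that edge is on a leg, and the cut also contains two rim edges. So (1) holds when $y_v=1$.

Give weight $-2$ to each of the $\ell$ edges of the legs, and weight $1$ to one edge of each rim path. The other edges of $K\cup C$ get weight $0$, and all remaining edges get weight $2$. Our point has weight $-2\ell+\frac32$. A solution that omits an edge of a leg, or uses an edge outside $K\cup C$, has weight at least $-2\ell+2$. Every other solution contains at least two rim paths, so it satisfies the same bound. □

**Theorem 7.** *Let $G$ be 2-edge connected and let $U\subseteq V\setminus\{r\}$. Then $R(G)$ is exact for all weights with $w_v\le0$ outside $U$ if and only if $G$ is series-parallel and every node of $U$ is a series node or a parallel node.*

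*Proof. Necessity.* By Lemma 6, $G$ is series-parallel. Suppose $u\in U$ is of neither type, and take the weights given by Lemmas 3 and 2. The average of the optimal solutions containing $u$ has $y_u=1$ and $x_e<1$ for all $e\in\delta(u)$. Decreasing $y_u$ slightly preserves (1) and (2) and lowers the weight. So $R(G)$ is not exact.

*Sufficiency.* By Theorem 4 we can transfer the costs one after another. This leaves the optimal value unchanged. It does not increase the weight of any point of $R(G)$, because $\sum_e\mu_ex_e\le w_uy_u$ by (2). We may therefore assume $w\le0$.

Let $(x,y)\in R(G)$. For each $v\ne r$, add a new node $v'$ joined to $v$ by two edges, and give both edges the value $y_v$. The new graph is series-parallel, and the extended edge vector satisfies (4). Indeed, if $e$ has an end $v\in V\setminus W$, then $x(\delta(W))\ge2y_v\ge2x_e$. Otherwise $e=vv'$ with $v\in W$ and $v'\notin W$, and both edges $vv'$ are in the cut.

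By Theorem 5, the extended vector is the expected edge vector of a random solution of the new graph. Its restriction $H$ to $G$ is a solution, with $\Pr(e\in H)=x_e$ and $\Pr(v\in H)\ge y_v$. As $w\le0$, the expected weight of $H$ is at most the weight of $(x,y)$. □

**Corollary 8.** *The polytope $R(G)$ is integral if and only if $G$ is series-parallel and every node other than $r$ is a series node or a parallel node. The polytope $P(G)$ is integral if and only if, in addition, every component of $G-r$ sends exactly two edges to $r$.*

*Proof.* The first statement is Theorem 7 with $U=V\setminus\{r\}$. For the second, recall that $R(G)$ is a face of $P(G)$.

If every component of $G-r$ sends two edges to $r$, then (1) and (2) imply $y_v\le y_r$ for all $v$. Hence every nonzero point of $P(G)$, divided by $y_r$, lies in $R(G)$. So $P(G)$ is the convex hull of $R(G)$ and $0$.

If some component sends at least three edges to $r$, a tripod gives three internally disjoint paths from $r$ to a node $b$. Put $y_b=1$, give value $\frac23$ to all other nodes and edges of these paths, and give value $0$ to everything else. This point of $P(G)$ violates $y_b\le y_r$, which holds at all integer points of $P(G)$. □

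In particular, $R(G)$ is integral for every series-parallel graph of maximum degree three.

## 4. Facets in series-parallel graphs

To *double* an edge is to replace it by two parallel edges. In both constructions below, deleting one node leaves a tree with doubled edges, so the graphs are series-parallel.

Each inequality has the form $\varphi(x,y)\ge0$, where $\varphi$ is linear and does not involve $y_r$. A solution is *tight* if $\varphi$ vanishes on it; the root alone is tight. We shall exhibit a solution that is not tight. We shall also show that every linear function $\psi$ not involving $y_r$ and vanishing on the tight solutions is a multiple of $\varphi$. It follows that $Q(G)$ has full dimension in the hyperplane $y_r=1$ and that the inequality defines a facet. Being homogeneous, it also defines a facet of the pyramid studied in [2].

We write $\psi(e)$ and $\psi(v)$ for the coefficients of $\psi$, and $\psi(A)$ for their sum over a set $A$.

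### 4.1. A single cost

For $n\ge2$, let $L_n$ have nodes $r,u,z,p_1,\dots,p_n$, and put $p_0=u$. Its edges are

- the doubled edges $ru$, $uz$, $rp_n$ and $zp_n$;
- a doubled edge $E_i$ between $p_{i-1}$ and $p_i$, for $1\le i\le n$;
- a single edge $f_i=up_i$, for $2\le i\le n$.

Let $W_i=\{p_i,\dots,p_n\}$.

**Theorem 9.** *The inequality*

$$\sum_{i=1}^n\big(x(\delta(W_i))-2y_{p_i}\big)+(4n-2)(y_u-y_z)\ge0\tag{5}$$

*defines a facet of $Q(L_n)$. Its only positive node coefficient is that of $u$, and its nonzero edge coefficients take the values $1,2,\dots,n$.*

*Proof.* The edges of $E_i$ have coefficient $1$, the edge $f_i$ has coefficient $i$, and the edges $rp_n$ and $zp_n$ have coefficient $n$.

Each term of the sum is nonnegative by (1). So (5) holds unless the solution contains $z$ but not $u$. Such a solution lies in the doubled tree $L_n-u$. It consists of the doubled edges $rp_n$ and $zp_n$ and a doubled path $p_j\cdots p_n$, where $1\le j\le n$. Call it $T_j$. On $T_j$ the sum equals $4n+2(n-j)-2(n-j+1)=4n-2$. Hence (5) is valid and every $T_j$ is tight. The doubled edge $ru$ is a solution that is not tight.

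Let $\psi$ vanish on the tight solutions. The doubled path $B=ruz$ is tight. It remains tight when we add any one of the following, with any choice among parallel edges:

(i) the doubled path $p_0\cdots p_j$;

(ii) a single path $p_0\cdots p_n$ and one edge from $p_n$ to $r$ or to $z$;

(iii) a single path $p_0\cdots p_j$ and the edge $f_j$.

By (ii), the two edges of $E_i$ have the same coefficient $g_i$. By (i), $\psi(p_i)=-2g_i$. By (iii), $\psi(f_j)=g_1+\dots+g_j$. By (ii), the four edges from $p_n$ to $r$ and $z$ have coefficient $g_1+\dots+g_n$.

If the path in (ii) is closed at $r$, either edge $ru$ can be deleted, leaving a tight solution. If it is closed at $z$, either edge $uz$ can be deleted. These four edges therefore have coefficient $0$, and $B$ gives $\psi(u)=-\psi(z)$.

Comparing $T_j$ with $T_{j+1}$ gives $2g_{j+1}-2g_j=0$, so all $g_i$ have a common value $g$. Finally, $T_n$ gives $4ng-2g+\psi(z)=0$. Thus $\psi$ is $g$ times the left side of (5). □

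Take the coefficients of (5) as weights, so that $u$ is the only node with a cost. By linear programming duality, any finite system of valid inequalities that, together with $y_r=1$, is exact for these weights must contain an inequality defining this facet. Without costs, (1) and (2) are enough by Theorem 7.

### 4.2. Exponential coefficients

For $k\ge1$, let $M_k$ have nodes $r,m_0,\dots,m_k,q_1,\dots,q_k$, and put $m_{-1}=r$. For $0\le i\le k$, join $m_{i-1}$ and $m_i$ by a doubled edge $E_i$. For $1\le i\le k$, add the doubled edges $rq_i$ and $q_im_i$. The graph has $2k+2$ nodes and $6k+2$ edges.

Put $\gamma_0=1$ and $\gamma_i=2^{i-1}$ for $i\ge1$. Then, for $i\ge1$,

$$\gamma_i=\gamma_0+\dots+\gamma_{i-1},\qquad \gamma_0+\dots+\gamma_i=2^i.$$

**Theorem 10.** *The inequality*

$$\sum_{i=0}^k\gamma_i\big(x(E_i)-2y_{m_i}\big)+\sum_{i=1}^k2^iy_{q_i}\ge0\tag{6}$$

*defines a facet of $Q(M_k)$.*

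*Proof.* Let $H$ be a solution, and let $\tau_h=\gamma_h(x(E_h)-2y_{m_h})$ be evaluated at $H$. If $m_h\notin H$, then $\tau_h=0$. Divide the nodes among $m_0,\dots,m_k$ that belong to $H$ into *runs*: maximal sequences $m_l,\dots,m_j$ in which consecutive nodes are joined by an edge of $H$.

Consider one run. Suppose $l\le h\le j$ and $H$ contains no $q_i$ with $h\le i\le j$. Then all edges of $H$ leaving $\{m_h,\dots,m_j\}$ are in $E_h$. So $H$ contains both of them, and $\tau_h=0$. In particular, the run contributes $0$ if $H$ contains no $q_i$ with $l\le i\le j$.

Otherwise let $i$ be the largest such index. We have $\tau_h=0$ for $i<h\le j$, and $\tau_h\ge-\gamma_h$ for $l<h\le i$. If $l\ge1$, then

$$\tau_l=-2\gamma_l=-(\gamma_0+\dots+\gamma_l).$$

If $l=0$, then $i\ge1$ and

$$\tau_0+\tau_1=x(\delta(m_0))-4\ge-2=-(\gamma_0+\gamma_1).$$

In both cases the run contributes at least $-(\gamma_0+\dots+\gamma_i)=-2^i$, which is offset by the term of $q_i$. Different runs use different nodes $q_i$, so (6) is valid. The doubled edge $rq_1$ is a solution that is not tight.

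The following solutions are tight:

(i) the doubled path $rm_0\cdots m_j$, for $0\le j\le k$;

(ii) a cycle $rm_0\cdots m_iq_ir$, with any choice among parallel edges, and with or without further edges at $q_i$;

(iii) the doubled path $rq_im_i$.

Let $\psi$ vanish on them. By (ii), all edges at the nodes $q_i$ have coefficient $0$, and the two edges of $E_h$ have the same coefficient $g_h$. By (i), $\psi(m_h)=-2g_h$. Now (ii) gives $\psi(q_i)=g_0+\dots+g_i$, while (iii) gives $\psi(q_i)=2g_i$. Hence $g_i=g_0+\dots+g_{i-1}$ for $i\ge1$, that is, $g_i=\gamma_ig_0$. Thus $\psi$ is $g_0$ times the left side of (6). □

**Corollary 11.** *Every description of $Q(M_k)$ by inequalities with integer coefficients has a coefficient of absolute value at least $2^k$. For $k\ge2$, the relaxation of [2] together with its two additional families does not describe the polytope of $M_k$, even after fixing $y_r=1$.*

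*Proof.* The inequality defining the facet of Theorem 10 is unique up to positive scaling and adding multiples of the equation $y_r=1$. In it, the coefficient of $q_k$ is $2^k$ times that of an edge of $E_0$. The two families, inequalities (9) and (10) of [2], have all their coefficients in $\{0,\pm1,\pm2\}$, as do (1) and (2). □

Parallel edges are only a convenience here. Subdividing every edge of $M_k$ gives a simple series-parallel graph with an affinely isomorphic polytope. An integer inequality for this graph yields one for $M_k$ by adding the three coefficients on each subdivided edge. So the bound $2^k$ persists.

A standard determinant estimate shows that the growth is never worse than exponential.

**Theorem 12.** *If $G$ is series-parallel, then $Q(G)$ is described by $y_r=1$ and inequalities with integer coefficients of absolute value $2^{O(|E|)}$.*

*Proof.* Being a solution is a monadic second-order property, and $G$ has treewidth at most two. Hence the tree-automaton dynamic program of Arnborg, Lagergren and Seese [1] computes $\mathrm{opt}(c,w)$ in $O(|E|)$ operations. Each operation takes the sum or the minimum of two numbers, each of which is a weight, zero or an earlier result. The sequence of operations depends only on $G$ and $r$.

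Introduce a variable for each weight and each result, $N=O(|E|)$ variables in all. Fix the sign of every variable and, for every minimum, an argument that attains it. The runs of the program consistent with these choices form a pointed cone in $\mathbb R^N$. This cone is defined by homogeneous constraints whose rows are integral and have $\ell_1$-norm at most $3$. By Cramer's rule and Hadamard's inequality, each of its extreme rays contains a nonzero integer vector with entries of absolute value at most $3^N$.

Every point of such a cone is a run of the program, and so gives a valid inequality $cx+wy\ge\mathrm{opt}(c,w)$. Every weight vector has its run in one of these finitely many cones. Its inequality is therefore a nonnegative combination of those given by the extreme rays. Hence the latter, with $y_r=1$, describe $Q(G)$. □

## 5. Concluding remarks

Two things can prevent the cut relaxation from being exact for a given set of costly nodes: a subdivision of $K_4$, and a costly node that is neither a series node nor a parallel node. Theorem 7 shows that there are no others. It also explains the observation of [2], since the projection onto the edges removes the second cause.

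Once such a node carries a cost, no constant bound on the coefficients suffices across series-parallel graphs (Theorem 9). With arbitrarily many costs, the worst case is $2^{\Theta(m)}$ on series-parallel graphs with at most $m$ edges (Corollary 11 and Theorem 12). The difficulty lies in the description in the natural variables, as the optimization problem on these graphs is solved by dynamic programming.

The facet of Theorem 10 uses one new cost for each doubling of the coefficients. We do not know whether this is necessary. *For a fixed number of costly nodes, do inequalities with polynomially bounded integer coefficients give an exact relaxation on series-parallel graphs?* It would also be interesting to characterize the transferable nodes for $k$-edge connected subgraphs with $k\ge3$.
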